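# Per-server regret in online load balancing: a trichotomy for allocation rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online load balancing, a learner repeatedly splits a task among $K$ servers before seeing their loads. Known algorithms control a norm of the vector of cumulative computation times. We ask what can be promised to each server individually. An *allocation rule* is an arbitrary map from average loads to a fixed allocation. The *per-server regret* is the largest amount by which a server's time exceeds what the rule gives it in hindsight. We determine the minimax rate for every rule. Sublinear regret is possible exactly when the rule is scale-free and monotone, where monotone means that raising a load never reduces any server's time. The regret is $0$ for constant rules, $\Theta(T^{1/3})$ for all other scale-free monotone rules, and $\Theta(T)$ for the remaining rules. The upper bound is $60\,T^{1/3}$ regardless of the rule and of $K$. It requires no convexity, and it is attained by a deterministic polynomial-time algorithm that uses the rule only through evaluations.

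## 1 Introduction

We study the following game with $K\ge2$ servers. In round $t=1,\dots,T$, (i) the learner chooses a distribution $\alpha_t$ over the servers, and (ii) the environment reveals loads $l_t\in[0,1]^K$, after which server $i$ works for time $\alpha_{t,i}l_{t,i}$. The usual objective is a norm of the vector of cumulative times, such as the makespan. It is compared with the value of the best fixed allocation in hindsight.

Even-Dar et al. [3] introduced this problem, related it to Blackwell approachability [2], and obtained makespan regret $O(\sqrt T\ln K)$. Rakhlin et al. [11] proved a nonconstructive $O(\sqrt{T\ln K})$ bound. Liu, Hatano and Takimoto [9] attained that bound in polynomial time, through a reduction that applies to monotone norms. Kwon [7] later gave explicit $\sqrt T$-type bounds for $L_p$-norms. Logarithmic regret is known for stochastic loads [4].

Our question comes from Section 4.2 of [9], where the makespan target is written as one inequality per server:
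$$x_i\le \frac{1}{\sum_j 1/y_j}\qquad(i=1,\dots,K).$$
Here $x$ is the vector of average times and $y$ is the vector of average loads. The right side is the time of server $i$ under the rule "allocate in inverse proportion to the average load". So a makespan algorithm promises every server that it will work little more than this rule prescribes in hindsight. An operator may prefer another rule, for instance one with contractual quotas or one that minimizes the $L_2$-norm. *For which rules can the same promise be kept?*

The corresponding target sets need not be convex, so the reductions of [3,7,9] do not apply. Spinat [12] characterized nonconvex approachable sets by the existence of a subset with Blackwell's geometric property, but one still has to find that subset. The closest work is that of Bernstein and Shimkin [1] and of Mannor, Perchet and Stoltz [10], who also start from a map that responds to the environment's average action. The former treat convex targets. The latter show that targets defined in hindsight can be unachievable, and they construct achievable relaxations. We decide when a rule needs no relaxation.

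Our contributions are as follows.

1. We prove that a rule admits sublinear per-server regret if and only if it is scale-free and monotone. Nothing, not even continuity, is assumed about the rule. Makespan minimization under quotas passes this test, while $L_p$-minimization fails it for every finite $p$.
2. We give one algorithm that has regret at most $60\,T^{1/3}$ for all these rules and all $K$. In the special case of the makespan, this improves the $O(\sqrt{T\ln K})$ bound.
3. We prove an $\Omega(T^{1/3})$ lower bound for every nonconstant rule, so only three rates occur.

Section 2 gives definitions and examples. Section 3 proves the trichotomy, using one subroutine whose implementation and analysis are in Section 4.

## 2 Preliminaries

We write $\Delta(K)$ for the probability simplex, $\odot$ for the coordinatewise product, $e_i$ for the $i$-th unit vector, and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise. Running times count evaluations of the rule and elementary real operations, including $\ln$ and $\tan$.

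### 2.1 Online load balancing with an allocation rule

An *allocation rule* is any map $\gamma:(0,1)^K\to\Delta(K)$. Its *time vector* is
$$x(y)=\gamma(y)\odot y.$$
Let $X_t=\sum_{s\le t}\alpha_s\odot l_s$ and $L_t=\sum_{s\le t}l_s$. For a sequence with $L_T/T\in(0,1)^K$, the *per-server regret* is
$$\mathrm{Regret}_\gamma(T)=\max_i\big\{X_{T,i}-\gamma_i(L_T/T)\,L_{T,i}\big\}.$$
Let $\mathrm{Val}_T(\gamma)$ be the infimum, over deterministic algorithms, of the worst-case regret on such sequences. It is at most $T$, and constant sequences show that it is nonnegative.

Randomization does not reduce the worst-case expected regret. By Jensen's inequality, replacing each $\alpha_t$ by its expectation does at least as well on every fixed sequence.

### 2.2 Regular rules

**Definition 1.** A rule is *scale-free* if $\gamma(cy)=\gamma(y)$ whenever both sides are defined. It is *monotone* if $y\le y'$ implies $x(y)\le x(y')$. It is *regular* if it has both properties.

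These are analogues of the homogeneity and monotonicity axioms in Kalai's work on bargaining [6]. We extend a regular rule to $(0,\infty)^K$ by scaling. Then $x$ is order-preserving and $x(cy)=cx(y)$ for all $c>0$.

The following construction, in the style of Young's parametric rules [13], gives many examples.

**Proposition 2.** Let $g_1,\dots,g_K:(0,\infty)\to[0,\infty)$ be nondecreasing, with $g_i(w)/w$ nonincreasing. Suppose that for each $y>0$ some $\mu>0$ satisfies $\sum_i g_i(\mu/y_i)=1$. Then $\gamma_i(y)=g_i(\mu/y_i)$ defines a regular rule.

*Proof.* Each term is nondecreasing in $\mu$, so all solutions $\mu$ give the same allocation. The rule is clearly scale-free. Let $y\le y'$ have solutions $\mu$ and $\mu'$. If $\mu'<\mu$, then $\gamma(y')\le\gamma(y)$, so these distributions are equal and $x(y)\le x(y')$. If $\mu'\ge\mu$, use that $y_ig_i(\mu/y_i)$ is nondecreasing in both $y_i$ and $\mu$. ∎

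**Power rules.** Taking $g_i(w)=w^q$ shows that $\gamma_i(y)\propto y_i^{-q}$ is regular for $0<q\le1$. The case $q=1$ is the makespan rule. For $1<p<\infty$, the $L_p$-optimal rule has $q=p/(p-1)>1$. It is not monotone, because $x_1(y)$ is positive and tends to $0$ as $y_1\to\infty$. An $L_1$-optimal rule is not monotone either, since $x_1$ is positive for small $y_1$ and zero for large $y_1$.

**Quotas.** Let $0\le a_i\le b_i\le 1$ and $\sum_i a_i<1<\sum_i b_i$. Taking $g_i(w)=\min\{b_i,\max\{a_i,w\}\}$ gives the water-filling rule that minimizes the makespan subject to $a_i\le\gamma_i\le b_i$.

For example, $K=2$, $a=(1/2,0)$ and $b=(1,1)$ give
$$x_1(y)=\max\Big\{\frac{y_1}{2},\ \frac{y_1y_2}{y_1+y_2}\Big\}.$$
As a function of $y_2$, this is first constant and then increasing. It is therefore not concave, and the target $\{(X,y):X\le x(y)\}$ is not convex. Passing to a convex subset does not help, because constant load sequences force a closed approachable subset to contain every point $(x(y),y)$.

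## 3 Main result

**Theorem 3.** Every allocation rule $\gamma$ falls into one of three cases.

1. If $\gamma$ is constant, then $\mathrm{Val}_T(\gamma)=0$.
2. If $\gamma$ is regular and nonconstant, then $c_\gamma T^{1/3}\le \mathrm{Val}_T(\gamma)\le 60\,T^{1/3}$.
3. If $\gamma$ is not regular, then $c_\gamma T\le \mathrm{Val}_T(\gamma)\le T$.

The upper bounds hold for all $T$. The lower bounds hold for all large $T$, with a constant $c_\gamma>0$ that depends on the rule.

We treat the third case first. We then prove an inequality for regular rules, build the algorithm on it, and give the matching lower bound.

### 3.1 Regularity is necessary

The argument uses two sequences with a common prefix, as in the impossibility examples of [10].

**Proposition 4.** If $\liminf_{T\to\infty}\mathrm{Val}_T(\gamma)/T=0$, then $\gamma$ is regular.

*Proof.* Fix $y\in(0,1)^K$ and $z\ge0$ with $\|y\|_\infty+\|z\|_\infty<1$, and let $n=\lceil T\|y\|_\infty\rceil$. Consider two sequences that start with $n$ copies of $Ty/n$. The first continues with zeros, and the second with copies of $Tz/(T-n)$. For large $T$ both are legal, and their averages are $y$ and $y+z$.

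Take algorithms with regret $o(T)$ along a subsequence of horizons. Let $a$ be the average allocation on the common prefix, and let $b$ be the average allocation on the rest of the second sequence. By compactness we may pass to limits $a,b\in\Delta(K)$ satisfying
$$a\odot y\le x(y),\qquad a\odot y+b\odot z\le x(y+z).$$
The first inequality says $a\le\gamma(y)$, so $a=\gamma(y)$. Hence
$$x(y+z)-x(y)\ge b\odot z\quad\text{for some }b\in\Delta(K).\tag{1}$$
Monotonicity follows by cutting the segment between any $y\le y'$ into short steps.

Next fix $j$ and $0<c'<c$ with $(1+c)\|y\|_\infty<1$. Put $z_j=c'y_j$ and $z_i=cy_i$ for $i\ne j$. Dividing (1) by $z_i$ gives
$$b_i\le\gamma_i(y+z)+\big(\gamma_i(y+z)-\gamma_i(y)\big)\,y_i/z_i .$$
Summing over $i$ yields
$$0\le\big(\gamma_j(y+z)-\gamma_j(y)\big)\big(1/c'-1/c\big).$$
Thus $\gamma_j(y+z)\ge\gamma_j(y)$, and by monotonicity
$$x_j((1+c)y)\ge x_j(y+z)\ge(1+c')x_j(y).$$
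Letting $c'\uparrow c$ gives $\gamma_j((1+c)y)\ge\gamma_j(y)$. This holds for every $j$, so the two distributions coincide. ∎

### 3.2 An inequality for regular rules

Suppose that a regular rule has $\gamma_i(y)=0$ at some point. Every $y'>0$ lies below a multiple of $y$, so $\gamma_i$ vanishes everywhere. Raising $y_i$ cannot decrease any other share, and those shares sum to one, so the rule also ignores $y_i$. Such a server can be given no work and deleted.

In Sections 3.2, 3.3 and 4 we therefore assume that $\gamma$ is regular and that all its shares are positive. We also set $x(y)=0$ when $y\ge0$ has a zero coordinate, which preserves monotonicity.

**Lemma 5.** Let $y,z\in(0,\infty)^K$, and define $\varepsilon_i$ by
$$\gamma_i(y+z)=\gamma_i(y)\,(1+\varepsilon_i z_i/y_i).$$
Then $\varepsilon_i>-1$ for all $i$, and
$$\sum_i\gamma_i(y)\ln(1+\varepsilon_i)\ge0 .$$

For a smooth rule and infinitesimal $z$, this is the Friedland–Karlin inequality [5] for the stochastic matrix $(\partial\ln x_i/\partial\ln y_j)_{i,j}$, which has $\gamma(y)$ as a stationary distribution. We need it for finite steps and without smoothness.

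*Proof.* Put $V_i=z_i/y_i$ and $U_i=x_i(y+z)/x_i(y)-1$. Since $y+z\ge(1+\min_jV_j)y$, we have $U_i>0$. The identity $1+U_i=(1+V_i)(1+\varepsilon_iV_i)$ gives
$$U_i/V_i=1+(1+V_i)\varepsilon_i,\tag{2}$$
so $\varepsilon_i>-1$.

For $c>0$, let $y^c$ be the coordinatewise minimum of $y+z$ and $(1+c)y$. Regularity gives $x_i(y^c)\le x_i(y)(1+\min\{U_i,c\})$. Therefore
$$1=\sum_i\frac{x_i(y^c)}{y^c_i}\le\sum_i\gamma_i(y)\,\frac{1+\min\{U_i,c\}}{1+\min\{V_i,c\}}.$$
Subtracting $1$, we obtain
$$0\le\sum_i\gamma_i(y)\frac{\min\{U_i,c\}-\min\{V_i,c\}}{1+\min\{V_i,c\}}
\le\sum_i\gamma_i(y)\frac{\min\{U_i,c\}-\min\{V_i,c\}}{1+V_i}.$$
In the last step a denominator changes only when $c<V_i$, and then its numerator is nonpositive.

Integrate against $dc/c^2$ over $(0,\infty)$. Since
$$\int_0^\infty\frac{\min\{U,c\}-\min\{V,c\}}{c^2}\,dc=\ln\frac UV,$$
we get
$$0\le\sum_i\gamma_i(y)\frac{\ln(U_i/V_i)}{1+V_i}.$$
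By (2) and Bernoulli's inequality, $U_i/V_i\le(1+\varepsilon_i)^{1+V_i}$. The lemma follows. ∎

### 3.3 An algorithm for regular rules

To allow restarts, we let the algorithm begin from a given cumulative load $L_0\ge0$. In this subsection $L_t=L_0+\sum_{s\le t}l_s$.

**Theorem 6.** Given $\gamma$, $L_0$ and an integer $T\ge1$, a deterministic algorithm guarantees
$$X_{t,i}\le x_i(L_t)-x_i(L_0)+60\,T^{1/3}$$
for every server $i$ and every $t$ with $\|L_t\|_\infty\le T$. It runs in time polynomial in $K$ and $T$ per round.

Let $R=T^{1/3}$. If $R\le7$, every algorithm satisfies the bound, because $X_{t,i}\le T\le49R$. From now on assume $R>7$.

**A barrier function.** Define a continuous nondecreasing function $\psi:\mathbb R\to[-1,T]$ as follows. It equals
$$\frac1R\tan\frac d{2R}$$
on the interval around $d=0$ where this expression lies in $[-1,T]$, and it is constant on each side of that interval. Let $\phi(d)=\int_0^d\psi$, a nonnegative convex function. The tangent is borrowed from the problem of following a Brownian path within a fixed band at low energy [8].

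**Lemma 7.** The function $\psi$ is $T^2$-Lipschitz, and the following hold.

(a) For all $d$, $\phi(d)\ge-d-\pi R$ and $\phi(d)\ge T(d-\pi R)$. For $d<0$, $\phi(d)<-d$.

(b) If $-1<\psi(d)<T$, then $|d|<\pi R$ and $\phi(d)\le3R$.

(c) For all $d$,
$$\phi(d)-\phi(d-1)\ge\max\Big\{-1,\ 2\ln\Big(1+\frac{\psi(d)}2\Big)-\frac1{2R^2}\Big\}.$$

*Proof.* Except at two points, $0\le\psi'\le(\psi^2+R^{-2})/2\le T^2$.

Part (a) holds because $\psi=-1$ on $(-\infty,-\pi R]$, $\psi=T$ on $[\pi R,\infty)$, and $\psi\ge-1$ with strict inequality near $0$.

In (b) we are in the tangent region, where
$$\phi(d)=\ln(1+R^2\psi(d)^2)\le\ln(1+R^8)\le3R.$$

In (c), the bound $-1$ follows from $\psi\ge-1$. For the other bound let $w=e^{-\phi/2}$. Almost everywhere,
$$w''=(\psi^2/4-\psi'/2)\,w\ge-w/(4R^2).$$
Also $w'/w\le1/2$, so $w\le2w(d-1)$ on $[d-1,d]$. Taylor's formula at $d$ gives
$$w(d-1)\ge w(d)\Big(1+\frac{\psi(d)}2\Big)-\frac{w(d-1)}{4R^2}.$$
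Rearranging and taking logarithms proves (c). ∎

**The algorithm.** The learner maintains a *virtual load* $v$, which will stay below the true cumulative load $L$. An auxiliary sequence of environment actions is also used in [1], for convex targets. For a state $(v,L)$ define
$$u_i=L_i-5R,\qquad d_i=v_i-u_i,\qquad m_i=u_i-\phi(d_i),$$
$$H_i=\gamma_i(v)\,m_i,\qquad \lambda_i=\psi(d_i)\,v_i/m_i .$$

The quantity $H_i$ is a time allowance for server $i$. Incoming load increases it, and the learner gives server $i$ a share that this increase nearly pays for. If the affordable shares sum to less than one, Lemma 5 lets the learner raise $v$ at almost no cost to any allowance.

> **Algorithm 1.** Start with $L=L_0$ and $v=v^0:=L_0+10R\mathbf 1$. In each round:
>
> 1. *Warm-up.* If some $i$ has $L_i<L_{0,i}+15R$, play $e_i$ and go to step 4.
> 2. While $\sum_i\gamma_i(v)\ln(1+\lambda_i)<0$, replace $v$ by $\mathrm{Raise}(v,\lambda)$ and recompute $\lambda$.
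> 3. Let $\theta_i=\max\{0,\,1+\ln(1+\lambda_i)\}$, and play $\alpha_{t,i}\propto\gamma_i(v)\theta_i$.
> 4. Observe $l_t$ and add it to $L$.

Call a state *good* if $u,v\ge v^0$, $L\le T\mathbf 1$, and $H_i\ge x_i(v^0)/2$ for all $i$.

**Lemma 8.** In a good state, $v\le L$. Moreover, for every $i$ we have $0<v_i/m_i\le T/4$, $\lambda_i>-1$, and
$$\theta_i\le1+\phi(d_i)-\phi(d_i-1)+\frac1{2R^2}+\frac{400R^2}{u_i^2}.\tag{3}$$

*Proof.* Since $H_i>0$, we have $m_i>0$, and so $\phi(d_i)<T$. Lemma 7(a) gives $d_i<\pi R+1\le5R$, which means $v_i\le L_i$. Consequently $v\le\frac T{10R}v^0$, and regularity gives
$$\rho:=\frac{v_i}{m_i}=\frac{x_i(v)}{H_i}\le\frac{2T}{10R}\le\frac T4 .$$
If $d_i\ge0$, then $\lambda_i\ge0$. If $d_i<0$, then $m_i>v_i$ by Lemma 7(a), so $\lambda_i>-1$.

Write $\sigma=\psi(d_i)$. By Lemma 7(c), inequality (3) follows once we show
$$1+\sigma\rho\le(1+\sigma/2)^2\,(1+400R^2/u_i^2).$$
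There are three cases.

- If $\sigma=T$, then $\sigma\rho\le\sigma^2/4$.
- If $\sigma=-1$, Lemma 7(a) gives $m_i\le v_i+\pi R$. As $v_i\ge10R$, we get $1-\rho\le\pi/(10+\pi)<1/4$.
- Otherwise, Lemma 7(b) gives $|v_i-m_i|\le7R$ and $m_i\ge u_i-3R\ge0.7u_i$. Thus $|\rho-1|\le10R/u_i$. Now use $1+\sigma\rho\le(1+\sigma/2)^2+(\rho-1)^2$ and $(1+\sigma/2)^2\ge1/4$. ∎

The next lemma specifies the subroutine. It is proved in Section 4.

**Lemma 9.** Let $N=2KT^6$. Suppose that the state is good and $\sum_i\gamma_i(v)\ln(1+\lambda_i)<0$. Then $\mathrm{Raise}$ uses $O(KN)$ evaluations of $\gamma$ and returns $v+z$, where $z\ge0$ and $\|z\|_\infty=1/N$. The new allowances satisfy $H_i'\ge(1-2T^4/N^2)H_i$ for all $i$.

*Proof of Theorem 6.* The warm-up costs each server at most $15R+1$. This proves the bound as long as the warm-up lasts. When it ends, $u\ge v^0$, so $d_i\le0$ and $m_i\ge v_i^0$. The allowances at that moment satisfy
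$$H_i^0\ge x_i(v^0)\ge x_i(L_0),$$
and the state is good.

We claim that the state stays good. Step 4 never decreases $H_i$, because $\psi\ge-1$. As long as the states have been good, $v\le T\mathbf 1$. Each call of Raise increases $\sum_iv_i$ by at least $1/N$, so there are at most $KTN$ such calls. Together they multiply $H_i$ by at least
$$1-KTN\cdot\frac{2T^4}{N^2}=1-\frac1T\ge\frac12 .$$
The claim follows by induction, as do termination and the running time. Since $H_i\le T$, all calls together decrease $H_i$ by at most $1$.

In step 3 we have $\sum_i\gamma_i(v)\theta_i\ge1$, so $\alpha_{t,i}\le\gamma_i(v)\theta_i$. By convexity of $\phi$, a load $l=l_{t,i}\in[0,1]$ increases $m_i$ by
$$l+\phi(d_i)-\phi(d_i-l)\ge l\,\big(1+\phi(d_i)-\phi(d_i-1)\big).$$
Let $\Delta H_i$ be the increase of $H_i$ in step 4. By (3),
$$\alpha_{t,i}\,l\le\Delta H_i+\frac l{2R^2}+\frac{400R^2\,l}{u_i^2}.$$
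The middle terms sum to at most $T/(2R^2)=R/2$. Since $u_i\ge10R>70$,
$$\frac l{u_i^2}\le1.02\Big(\frac1{u_i}-\frac1{u_i+l}\Big),$$
so the last terms sum to at most $40.8R$. Finally, Lemmas 7(a) and 8 give
$$H_i\le\gamma_i(v)(v_i+\pi R)\le x_i(L_t)+\pi R.$$
Adding up,
$$X_{t,i}\le(15R+1)+(H_i-H_i^0+1)+41.3R\le x_i(L_t)-x_i(L_0)+60R.\qquad∎$$

### 3.4 A lower bound for nonconstant rules

**Proposition 10.** If $\gamma$ is regular and nonconstant, then $\mathrm{Val}_T(\gamma)=\Omega(T^{1/3})$.

*Proof.* **Choice of a server.** The rule is nonconstant along some line parallel to a coordinate axis, say axis $j$. Along this line the other shares are nondecreasing, so $\gamma_j$ is nonincreasing and nonconstant. It is also locally Lipschitz, because $y_j\gamma_j$ is nondecreasing. Hence it has a negative derivative somewhere. After scaling, we obtain $y\in(0,1/2)^K$ such that
$$g(w)=\gamma_j(y+wy_je_j)$$
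is nonincreasing and $g'(0)=-\kappa<0$.

The environment will use $l_{t,i}=y_i$ for $i\ne j$, and $l_{t,j}=y_j(1+\xi_t)$ with $|\xi_t|\le1$. It takes $\xi_t=0$ in the first $T_0=\lceil T/2\rceil$ rounds.

**Constraints on the learner.** Fix a deterministic algorithm, and let $r$ be its worst-case regret multiplied by $\sum_i1/y_i$. Put $\delta_t=\alpha_{t,j}-g(0)$ and
$$E_t=\sum_{s\le t}\xi_s,\quad Z_t=\sum_{s\le t}\delta_s,\quad S_t=\sum_{s\le t}\delta_s\xi_s,\quad G_t=t\big(g(E_t/t)-g(0)\big).$$
After any round $t\ge T_0$, the environment could finish with zero loads. The rule would then give server $j$ the share $g(E_t/t)$. Dividing the guarantees for $i\ne j$ by $y_i$ and adding them gives $Z_t\ge G_t-r$. The guarantee for $j$ gives $Z_t+S_t\le G_t(1+E_t/t)+r$. Since $G_tE_t\le0$,
$$G_t-r\le Z_t\le G_t+r-S_t,\qquad\text{and so}\qquad S_t\le2r.\tag{4}$$

Let $W=\lfloor T^{1/3}/7\rfloor$ and $\eta=\kappa/(200W^2)$. For large $T$, differentiability at $0$ gives
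$$\kappa W/2\le|G_t|\le2\kappa W\quad\text{whenever }t\ge T_0\text{ and }|E_t|=W.\tag{5}$$
Suppose that $r\le\kappa W/32$. We construct a sequence on which $S_t$ exceeds $2r$.

After round $T_0$ the environment plays in phases, each with an outward part and a return part. We show inductively that each phase starts with $E=0$ and $S\ge0$. By (4), it then also starts with $|Z|\le r$.

**Outward part.** Play $\xi_t=\operatorname{sign}(\delta_t+\eta E_{t-1})$, where $\operatorname{sign}(0)=1$, until $|E_t|=W$. Over the first $n$ of these rounds, $\sum E_{t-1}\xi_t=(E^2-n)/2$, where $E$ is the current value. So the change in $S$ is
$$\Delta S=\sum|\delta_t+\eta E_{t-1}|+\frac\eta2\,(n-E^2)\ \ge\ \frac{\eta n}2-\frac\kappa{400}.\tag{6}$$

Suppose that the outward part ends after $n$ rounds. By (4) and (6), at that time
$$|Z-G|\le r+\kappa/400\le\kappa W/16.$$
By (5), $Z$ has therefore moved by at least $13\kappa W/32$ during this part. Now (4) and the equality in (6) give
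$$\frac{\kappa W}{16}\ge\Delta S\ge\frac{13\kappa W}{32}-\eta Wn-\frac{\kappa W}{32}.$$
Hence $\eta n\ge\kappa/4$, that is, $n\ge50W^2$. By (6), $\Delta S\ge0.49\,\eta n$. In particular, $S\ge0$ and $|Z|\le2\kappa W+r$ at the end of this part.

**Return part.** For $n$ further rounds, play the constant $\xi=\pm W/n$ that brings $E$ back to $0$. If $Z$ changes by $D$, then $S$ changes by $\xi D$, and $|\xi|\le1/50$. At the end $G=0$, so (4) gives $|Z|\le r+|D|/50$. Thus
$$|D|\le2\kappa W+2r+|D|/50,$$
which implies $|D|\le3\kappa W$. The return part therefore decreases $S$ by at most
$$3\kappa W^2/n\le0.06\,\kappa\le0.24\,\eta n.$$
A complete phase of $2n$ rounds increases $S$ by at least $\eta n/4$, which completes the induction.

**The contradiction.** Complete phases gain at least $\eta/8$ per round. If the horizon ends during an outward part, apply (6) to that part. If it ends during a return part, consider the end of the preceding outward part, which covers at least half of the unfinished phase and gains at least $0.49\eta$ per round. In either case, some $t$ satisfies
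$$S_t\ge\frac{\eta(T-T_0)}8-\frac\kappa{400}\ge\frac{171\,\kappa W}{1600}-\frac\kappa{400}>\frac{\kappa W}{16}\ge2r,$$
where we used $T-T_0\ge171W^3$. This contradicts (4). Hence $r>\kappa W/32$, which proves the proposition. ∎

### 3.5 Combining the bounds

*Proof of Theorem 3.* For a constant rule, the learner plays the prescribed allocation. For a nonconstant regular rule, apply Theorem 6 with $L_0=0$, together with Proposition 10. The last case is the contrapositive of Proposition 4. ∎

The horizon need not be known in advance.

**Corollary 11.** For every regular rule, one deterministic algorithm guarantees
$$X_{t,i}\le\gamma_i(L_t)L_{t,i}+240\,t^{1/3}$$
for all $i$ and all $t$ such that $L_t\in(0,\infty)^K$.

*Proof.* For $k=0,1,\dots$, apply Theorem 6 to the rounds $8^{k-1}<t\le8^k$, with $T=8^k$ and with $L_0$ equal to the load accumulated so far. The terms $x_i(L_t)-x_i(L_0)$ telescope. The remaining terms sum to $60\sum_{h\le k}2^h\le240\,t^{1/3}$. ∎

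For the makespan rule, every $x_i(L_T)$ equals the optimal static makespan, including when some total load is zero. Per-server regret is then the regret studied in [3,9]. The examples of Section 2.2 give the following.

**Corollary 12.** For every $K\ge2$, the minimax makespan regret is $\Theta(T^{1/3})$ and is at most $60\,T^{1/3}$. The same upper bound holds, server by server, for the makespan rule with quotas. For $1\le p<\infty$, an $L_p$-optimal rule has minimax per-server regret $\Theta(T)$.

Thus, for finite $p$, a learner can match the optimal $L_p$ cost up to $o(T)$ [3,7], but it cannot match the optimal times of the individual servers.

## 4 Algorithmic details for raising the virtual load

### 4.1 Computing the step

We need a step $z$ along which each share $\gamma_i$ has elasticity at least $\lambda_i$, up to a small error. Lemma 5 only provides one such coordinate for each $z$. However, raising that coordinate cannot decrease any other share, so we can proceed greedily. Let $\tau=N^{-2}$.

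> **Algorithm 2: $\mathrm{Raise}(v,\lambda)$.**
>
> 1. Set $z=\tau\mathbf 1$.
> 2. While $\|z\|_\infty<1/N$, choose an $i$ with $\gamma_i(v+z)\ge\gamma_i(v)(1+\lambda_iz_i/v_i)$, and increase $z_i$ by $\tau$.
> 3. Return $v+z$.

### 4.2 Analysis of the step

*Proof of Lemma 9.* Apply Lemma 5 at $y=v$ with the current $z$. It gives
$$\sum_i\gamma_i(v)\ln(1+\varepsilon_i)\ge0>\sum_i\gamma_i(v)\ln(1+\lambda_i).$$
Hence $\varepsilon_i>\lambda_i$ for some $i$, and step 2 always has a valid choice. Since $1/N=N\tau$, the loop ends within $KN$ iterations, with $\|z\|_\infty=1/N$.

We claim that the final $z$ satisfies
$$\gamma_i(v+z)\ge(1-\tau)\,\gamma_i(v)\big(1+\lambda_i(z_i-\tau)/v_i\big)\quad\text{for all }i.\tag{7}$$
Let $z'$ be the vector just before $i$ was chosen for the last time, or $z'=0$ if $i$ was never chosen. In both cases $z'\le z$, $z_i'=z_i-\tau$, and
$$\gamma_i(v+z')\ge\gamma_i(v)(1+\lambda_iz_i'/v_i).$$
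Monotonicity gives $x_i(v+z)\ge x_i(v+z')$. As $v_i\ge1$, this implies $\gamma_i(v+z)\ge(1-\tau)\gamma_i(v+z')$, which proves (7).

Put $a=\lambda_iz_i/v_i=\psi(d_i)z_i/m_i$. Lemma 8 gives $1/m_i\le T$, so $|\lambda_i|/v_i\le T^2$ and $a^2\le T^4\tau$. By (7),
$$\frac{\gamma_i(v+z)}{\gamma_i(v)}\ge(1-\tau)(1+a-T^3\tau).$$
Since $\psi$ is $T^2$-Lipschitz and $z_i^2\le\tau$, the new value $m_i'$ satisfies
$$\frac{m_i'}{m_i}\ge1-a-T^3\tau.$$
Both right sides are positive by the choice of $N$. Multiplying them gives
$$\frac{H_i'}{H_i}\ge(1-\tau)\big((1-T^3\tau)^2-T^4\tau\big)\ge1-(1+2T^3+T^4)\tau\ge1-\frac{2T^4}{N^2}.\qquad∎$$

Over the whole game, the calls of Raise use $O(K^2TN^2)=O(K^4T^{13})$ evaluations of the rule. We chose the precision to keep the analysis short, and this bound is far from practical.

## 5 Conclusion

We determined which allocation rules an online learner can honor for every server at once. They are exactly the scale-free monotone rules, whether or not their target sets are convex. Every nonconstant rule of this kind has minimax regret $\Theta(T^{1/3})$, with an upper bound that depends neither on the rule nor on the number of servers.

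Two questions remain open. The first is whether the same regret is possible with only a few evaluations of the rule per round. The second concerns per-server benchmarks with slack, whose shares may sum to more than one. Such a benchmark is achievable if it dominates a regular rule, and we do not know whether the converse holds.

## References

1. Bernstein, A., Shimkin, N.: Response-based approachability with applications to generalized no-regret problems. J. Mach. Learn. Res. 16 (2015)
2. Blackwell, D.: An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6 (1956)
3. Even-Dar, E., Kleinberg, R., Mannor, S., Mansour, Y.: Online learning for global cost functions. In: COLT (2009)
4. Even-Dar, E., Mannor, S., Mansour, Y.: Learning with global cost in stochastic environments. In: COLT (2010)
5. Friedland, S., Karlin, S.: Some inequalities for the spectral radius of non-negative matrices and applications. Duke Math. J. 42 (1975)
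6. Kalai, E.: Proportional solutions to bargaining situations: interpersonal utility comparisons. Econometrica 45 (1977)
7. Kwon, J.: Refined approachability algorithms and application to regret minimization with global costs. arXiv:2009.03831
8. Lifshits, M., Setterqvist, E.: Energy of taut strings accompanying Wiener process. Stochastic Process. Appl. 125 (2015)
9. Liu, Y., Hatano, K., Takimoto, E.: Improved algorithms for online load balancing. arXiv:2007.07515
10. Mannor, S., Perchet, V., Stoltz, G.: Approachability in unknown games: online learning meets multi-objective optimization. arXiv:1402.2043
11. Rakhlin, A., Sridharan, K., Tewari, A.: Online learning: beyond regret. In: COLT (2011)
12. Spinat, X.: A necessary and sufficient condition for approachability. Math. Oper. Res. 27 (2002)
13. Young, H.P.: On dividing an amount according to individual claims or liabilities. Math. Oper. Res. 12 (1987)
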